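\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\wh}{\widehat}

\title{Knowing your rank: a short proof of asymptotic optimality\\
  for conformalized quantile classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cauchois, Gupta, and Duchi that
conformalized quantile classification, run with consistent scores and
quantiles, returns the conditionally valid oracle confidence set with
probability tending to one. The hard step in the original argument is the
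convergence of the calibration threshold, an order statistic of estimated
scores. We avoid this step. Whether a label enters the confidence set
depends on an average of pairwise comparisons, so by linearity of
expectation it is enough to examine the test point and a single calibration
point. The proof uses no conformal theory, uniform convergence, or facts
about sample quantiles. It also needs less than the original: consistency
in probability suffices, and the randomizing noise need not have a density.
\end{abstract}

\section{Introduction}

A confidence set that is correct on average may still fail regularly on the
inputs where it is most needed. In a classification problem with features
$X \in \mathcal{X}$ and label $Y \in \{1, \ldots, K\}$, one would therefore
like sets $C(x)$ for which
\begin{equation}
  \label{eqn:conditional}
  P(Y \in C(X) \mid X = x) \ge 1 - \alpha.
\end{equation}
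No informative procedure achieves this for all distributions in finite
samples~\cite{Vovk12, BarberCaRaTi21}. \citet{CauchoisGuDu21} offer a
compromise, \emph{conformalized quantile classification} (CQC), which adapts
the regression method of \citet{RomanoPaCa19}. It always covers marginally,
and their Theorem~2 shows that when its fitted functions are consistent, its
randomized version asymptotically coincides with an oracle set
satisfying~\eqref{eqn:conditional}. Our purpose is to prove this theorem
more simply.

\paragraph{Ranks in place of thresholds}
A split conformal set has two equivalent descriptions. It contains the
labels whose conformity score is at most an empirical quantile $\wh{Q}$ of
the calibration scores, and it contains the labels whose score has low rank
among the calibration scores. A consistent fit may still be far off at a few
calibration points, and with the first description one must trace how those
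points move $\wh{Q}$. A rank is a sum of identically distributed indicators,
so its expected error, once normalized, is at most the probability that
\emph{one} indicator is wrong. This observation and the variance of a
binomial give the whole proof (Section~\ref{sec:optimality}). For
completeness we also derive the other multiclass guarantees
of~\cite{CauchoisGuDu21}.

\paragraph{Related work and background}
The original proof~\cite[Appendix~A.1]{CauchoisGuDu21} imports the limit
$\wh{Q} \cp 0$ from \citet[Appendix~A]{SesiaCa20}, who in turn build on
\citet[Thm.~3.4]{LeiGSRiTiWa18}. That argument defines a random set of badly
fit inputs, counts the calibration points in it by Hoeffding's inequality,
and sandwiches $\wh{Q}$ between empirical quantiles of the remaining points
at shifted levels. A second argument with bad sets, using a bound on the
noise density, then passes from $\wh{Q}$ to the confidence sets.
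\citet[Ch.~5]{AngelopoulosBaBa24} develop a general framework for
convergence to oracle sets, which also proceeds through convergence of the
threshold.

Our ingredients all have precedents. The rank description is the $p$-value
form of conformal prediction~\cite{VovkGaSh05}. Closest to our approach,
\citet[Lemma~1]{ChernozhukovWuZh21} obtain asymptotic conditional coverage
by showing that the empirical rank of an estimated score approaches the
population rank of the limiting score. They allow dependent data, and they
assume a uniform law of large numbers and a Lipschitz distribution function.
\citet{HuLe20} control the effect of estimated scores on pairwise comparison
indicators in their study of a conformal two-sample test. What we add is the
observation that, with sample splitting, a single comparison gives
convergence of the rank without those regularity conditions, and that this
already gives equality of the sets.

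\paragraph{Notation}
We fix $\alpha \in (0,1)$ and write $[K] = \{1, \ldots, K\}$. The $n$
observations are split into fitting data and $m$ calibration pairs
$(X_i, Y_i)_{i=1}^m$, which in~\cite{CauchoisGuDu21} are indexed by
$\mathcal{I}_1 \cup \mathcal{I}_2$ and $\mathcal{I}_3$, respectively. The
test pair is $(X_0, Y_0)$. Except in Section~\ref{sec:validity}, all pairs
are i.i.d.\ from a distribution $P$. The probability $\P$ is over all
sources of randomness. Quantities with hats depend on $n$, and we assume
$m \to \infty$ as $n \to \infty$, at any rate.

\section{Conformal classification through ranks}

We first recall the method. Attach to each pair an independent noise
variable $Z_i$ with distribution function $G$, where $G$ is continuous and
strictly increasing on $\R$. This includes the setting
of~\cite{CauchoisGuDu21}, in which the noise has a continuous density with
support $\R$. Setting $\sigma = 0$ below gives the unrandomized method.

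\begin{center}
\fbox{\begin{minipage}{.94\textwidth}
\textbf{Algorithm 1:} CQC with noise level $\sigma \ge 0$
\cite{CauchoisGuDu21}.
\begin{enumerate}
\item Using only the fitting data and their noise variables, construct a
  scoring function $\wh{s} : \mathcal{X} \times [K] \to \R$ and a quantile
  function $\wh{q} : \mathcal{X} \to \R$.
\item Compute the conformity scores
  $\wh{S}_i = \wh{q}(X_i) - \wh{s}(X_i, Y_i) - \sigma Z_i$. With
  $r = \lceil (1-\alpha)(m+1) \rceil$, let $\wh{Q}$ be the $r$th smallest of
  $\wh{S}_1, \ldots, \wh{S}_m, +\infty$.
\item Return
  $\wh{C}^\sigma(x, z) = \{k \in [K] \mid
  \wh{s}(x, k) + \sigma z \ge \wh{q}(x) - \wh{Q}\}$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent
In~\cite{CauchoisGuDu21}, $\wh{q}$ comes from quantile regression on the
noisy scores, but the method of fitting plays no role here. For a candidate
label $k$, define its conformity score and normalized rank by
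\begin{equation*}
  \wh{T}_k = \wh{q}(X_0) - \wh{s}(X_0, k) - \sigma Z_0
  \quad \mbox{and} \quad
  \wh{R}_k = \frac{1}{m+1} \sum_{i=1}^m \ind{\wh{S}_i < \wh{T}_k}.
\end{equation*}
We have $\wh{T}_k \le \wh{Q}$ exactly when fewer than $r$ calibration scores
lie strictly below $\wh{T}_k$, and an integer is less than $r$ exactly when
it is less than $(1-\alpha)(m+1)$. Thus
\begin{equation}
  \label{eqn:rank-form}
  k \in \wh{C}^\sigma(X_0, Z_0) \iff \wh{R}_k < 1 - \alpha,
\end{equation}
and we have no further use for $\wh{Q}$.

\subsection{Validity in finite samples}
\label{sec:validity}

Marginal coverage follows from~\eqref{eqn:rank-form} by the classical
counting argument~\cite{VovkGaSh05}. Section~\ref{sec:optimality} does not
depend on it.

\begin{theorem}[{\cite[Sec.~2.1]{CauchoisGuDu21}}]
  \label{thm:validity}
  If the $n$ observations and the test pair are exchangeable, then
  $\P(Y_0 \in \wh{C}^\sigma(X_0, Z_0)) \ge 1 - \alpha$. If $\sigma > 0$,
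  this probability is also at most $1 - \alpha + \frac{1}{m+1}$.
\end{theorem}
\begin{proof}
  Set $\wh{S}_0 = \wh{T}_{Y_0}$, and let $N_j$ count the scores among
  $\wh{S}_0, \ldots, \wh{S}_m$ strictly below $\wh{S}_j$. Coverage is the
  event $N_0 < r$. At least $r$ indices $j$ satisfy $N_j < r$, and exactly
  $r$ do if there are no ties, which holds almost surely when $\sigma > 0$.
  The $N_j$ are exchangeable, so $\P(N_0 < r) \ge \frac{r}{m+1}$, with
  equality when $\sigma > 0$.
\end{proof}

\subsection{Asymptotic optimality from a single comparison}
\label{sec:optimality}

Fix $\sigma > 0$ and a limiting scoring function
$s : \mathcal{X} \times [K] \to \R$. Given $X = x$, the noisy score
$s(x, Y) + \sigma Z$ has distribution function
\begin{equation}
  \label{eqn:mixture}
  H^\sigma_x(t) = \sum_{y=1}^K P(Y = y \mid X = x)\,
  G\Big(\frac{t - s(x,y)}{\sigma}\Big),
\end{equation}
which is continuous and strictly increasing because $G$ is. Its
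$\alpha$-quantile $q^\sigma_\alpha(x)$ therefore satisfies
$H_x^\sigma(q^\sigma_\alpha(x)) = \alpha$. The noiseless quantile is
$q_\alpha(x) = \inf\{t : P(s(x, Y) \le t \mid X = x) \ge \alpha\}$.

\begin{definition}[{\cite{CauchoisGuDu21}}]
  The \emph{randomized oracle} $C^\sigma$ and the \emph{super-oracle} $C$
  are
  \begin{equation*}
    C^\sigma(x, z) = \{k \mid s(x,k) + \sigma z \ge q^\sigma_\alpha(x)\}
    \quad \mbox{and} \quad
    C(x) = \{k \mid s(x,k) \ge q_\alpha(x)\}.
  \end{equation*}
\end{definition}

\begin{assumption}[Consistency at a fresh input]
  \label{assumption:consistency}
  For $X \sim P_X$ independent of the fitted functions,
  $\wh{q}(X) \cp q^\sigma_\alpha(X)$ and $\wh{s}(X, k) \cp s(X, k)$ for each
  $k \in [K]$.
\end{assumption}

\noindent
\citet{CauchoisGuDu21} assume that $\|e\|_{L^2(P_X)} \cp 0$ for both of the
errors $e = |\wh{q} - q_\alpha^\sigma|$ and
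$e = \max_k |\wh{s}(\cdot, k) - s(\cdot, k)|$. This implies
Assumption~\ref{assumption:consistency}, as conditioning on the fit gives
$\E \min\{1, e(X)\} \le \E \min\{1, \|e\|_{L^2(P_X)}\} \to 0$. The next
result thus contains their Theorem~2.

\begin{theorem}
  \label{thm:oracle}
  Under Assumption~\ref{assumption:consistency},
  \begin{equation*}
    \lim_{n \to \infty}
    \P\big(\wh{C}^\sigma(X_0, Z_0) \neq C^\sigma(X_0, Z_0)\big) = 0.
  \end{equation*}
\end{theorem}

We twice use the fact that a comparison with no ties is stable: if
$\wh{U} \cp U$, $\wh{V} \cp V$, and $U \neq V$ almost surely, then
\begin{equation}
  \label{eqn:stable}
  \P\big(\ind{\wh{U} < \wh{V}} \neq \ind{U < V}\big) \to 0.
\end{equation}
Indeed, the indicators differ only if
$|U - V| \le |\wh{U} - U| + |\wh{V} - V|$, which has probability at most
$\P(|U - V| \le \epsilon) + o(1)$ for every $\epsilon > 0$.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
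  We may take $(X_i, Y_i, Z_i)_{i \ge 0}$ to be one i.i.d.\ sequence,
  independent of the fitted functions. Fix a label $k$, and let
  \begin{equation*}
    S_i = q^\sigma_\alpha(X_i) - s(X_i, Y_i) - \sigma Z_i
    \quad \mbox{and} \quad
    T = q^\sigma_\alpha(X_0) - s(X_0, k) - \sigma Z_0,
  \end{equation*}
  so that $\wh{S}_1 \cp S_1$ and $\wh{T}_k \cp T$. As $Z_0$ has no atoms and
  is independent of $(X_0, S_1)$, almost surely $T \neq S_1$ and $T \neq 0$.
  The function
  $F(t) = \P(S_1 < t) = 1 - \E[H^\sigma_{X_1}(q^\sigma_\alpha(X_1) - t)]$
  is strictly increasing with $F(0) = 1 - \alpha$. Hence, almost surely,
  $F(T) \neq 1 - \alpha$ and
  \begin{equation}
    \label{eqn:oracle-rank-form}
    k \in C^\sigma(X_0, Z_0) \iff T < 0 \iff F(T) < 1 - \alpha.
  \end{equation}

  Let $R = \frac{1}{m+1} \sum_{i=1}^m \ind{S_i < T}$. Given $T$, the sum is
  binomial with parameters $m$ and $p = F(T)$, so
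  $\E[(R - p)^2 \mid T] = \frac{mp(1-p) + p^2}{(m+1)^2} \le \frac{1}{m+1}$.
  The $m$ terms of $\wh{R}_k - R$ are identically distributed, so the
  triangle inequality gives
  \begin{equation}
    \label{eqn:one-pair}
    \E\big|\wh{R}_k - F(T)\big|
    \le \P\big(\ind{\wh{S}_1 < \wh{T}_k} \neq \ind{S_1 < T}\big)
    + \frac{1}{\sqrt{m+1}}.
  \end{equation}
  The right side tends to zero by~\eqref{eqn:stable}, whence
  $\wh{R}_k \cp F(T)$. By~\eqref{eqn:stable} again, the criteria
  $\wh{R}_k < 1 - \alpha$ in~\eqref{eqn:rank-form} and $F(T) < 1 - \alpha$
  in~\eqref{eqn:oracle-rank-form} agree with probability tending to one. A
  union bound over the $K$ labels finishes the proof.
\end{proof}

Asymptotic conditional coverage follows at once. Let $\mathcal{D}$ denote
the fitted functions and the calibration triples. Given
$(X_0, \mathcal{D})$, the randomized oracle covers with probability exactly
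$1 - \alpha$, so
\begin{equation*}
  \E\Big|\P\big(Y_0 \in \wh{C}^\sigma(X_0, Z_0) \mid X_0, \mathcal{D}\big)
  - (1 - \alpha)\Big|
  \le \P\big(\wh{C}^\sigma(X_0, Z_0) \neq C^\sigma(X_0, Z_0)\big) \to 0.
\end{equation*}
Although Theorem~\ref{thm:oracle} needs no noise density, the requirement of
full support cannot simply be dropped; Appendix~\ref{sec:support} gives an
example.

The last multiclass guarantee of~\cite{CauchoisGuDu21} compares the two
oracles as the noise vanishes. We read it off from
formula~\eqref{eqn:mixture} in Appendix~\ref{sec:proof-super-oracle}, again
without proving that any quantile converges.

\begin{proposition}[{\cite[Sec.~2.2]{CauchoisGuDu21}}]
  \label{prop:super-oracle}
  As $\sigma \downarrow 0$,
  $\P(C^\sigma(X_0, Z_0) \subseteq C(X_0)) \to 1$.
\end{proposition}

\section{Conclusions}

The validity of CQC and its asymptotic optimality both rest on the rank
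identity~\eqref{eqn:rank-form}. The first follows by counting ranks and the
second by averaging comparisons. The fitted functions enter the optimality
proof only through the first term of the bound~\eqref{eqn:one-pair}, so
Theorem~\ref{thm:oracle} holds whenever that term vanishes for each label,
that is, whenever the fit asymptotically orders a random pair as the oracle
does. Sample splitting is what makes each calibration point a fresh input
for the fit. It would be interesting to know which stability conditions
allow an equally short argument for methods that calibrate on their training
data.

\appendix

\section{Deferred proofs and examples}

\subsection{Proof of Proposition~\ref{prop:super-oracle}}
\label{sec:proof-super-oracle}

Fix $x$, $z$, and a label $k \notin C(x)$. As $s(x,k) < q_\alpha(x)$, the
probability $\beta = P(s(x, Y) \le s(x,k) \mid X = x)$ is less than
$\alpha$. By~\eqref{eqn:mixture},
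\begin{equation*}
  H_x^\sigma(s(x,k) + \sigma z)
  = \sum_{y=1}^K P(Y = y \mid X = x)\,
  G\Big(z + \frac{s(x,k) - s(x,y)}{\sigma}\Big).
\end{equation*}
The terms with $s(x,y) > s(x,k)$ vanish as $\sigma \downarrow 0$, and the
others sum to at most $\beta$. For all small $\sigma$ the left side is
therefore less than $\alpha$, which means $k \notin C^\sigma(x,z)$. There
are finitely many labels, so for each $(x,z)$ we have
$C^\sigma(x,z) \subseteq C(x)$ for all small $\sigma$. Bounded convergence
gives the proposition. \qed

\subsection{The role of full support}
\label{sec:support}

Theorem~\ref{thm:oracle} can fail for compactly supported noise, even with a
perfect fit. Let $X$ be constant, and let the labels $1, 2, 3$ have
probabilities $1-\alpha, 0, \alpha$ and scores $4, 2, 0$. Take $\sigma = 1$
and noise with density $6z(1-z)$ on $[0,1]$. Then $q_\alpha^\sigma = 1$, so
the oracle always contains label $2$. With $\wh{s} = s$ and $\wh{q} = 1$, we
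have $\wh{T}_2 \in [-2,-1]$, while $\wh{S}_i \in [-4,-3]$ if $Y_i = 1$ and
$\wh{S}_i \in [0,1]$ if $Y_i = 3$. Thus $(m+1)\wh{R}_2$ is binomial with
parameters $m$ and $1 - \alpha$. By~\eqref{eqn:rank-form} and the central
limit theorem, CQC omits label $2$ with probability tending to $1/2$.

\end{document}
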